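\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\srad}{\boldsymbol{\rho}}
\newcommand{\sabs}{\boldsymbol{\alpha}}
\newcommand{\smin}{\boldsymbol{\varrho}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Rotated Kronecker sums]
{Exact Spectral Ranges for Rotated Sums of Kronecker Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lototsky's bounds on the mean-square growth rate of a bi-linear stochastic
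system do not change when copies of the system, driven by the same noise, are
coupled by a unitary matrix (in discrete time) or a skew-Hermitian matrix (in
continuous time). We determine, up to its endpoints, the interval of growth
rates produced by such couplings of arbitrarily many copies. In discrete time
the upper endpoint is the smallest Schatten $p\to p$ norm of the covariance map,
and the lower endpoint is the largest of its reverse norms, taken over any
number of copies. In continuous time the same holds for the logarithmic
analogues of these norms. Lototsky's bounds are the case $p=1$.
\end{abstract}

\maketitle

\section{Introduction}

The covariance matrix of a linear system with multiplicative white noise obeys a
linear equation whose matrix is a sum of Kronecker products. For
$A,B_1,\ldots,B_m\in\bC^{d\times d}$, these matrices are the discrete-time and
continuous-time \texttt{stochastic Kronecker sums} of \cite{L},
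\[
D_{A,B}=\overline A\otimes A+\sum_{k}\overline B_k\otimes B_k,\qquad
C_{A,B}=\overline A\otimes I+I\otimes A+\sum_{k}\overline B_k\otimes B_k .
\]
Once the columns of $X$ are stacked into a vector, they represent the maps
\begin{equation}\label{maps}
\cD(X)=AXA^*+\sum_k B_kXB_k^*,\qquad \cC(X)=AX+XA^*+\sum_kB_kXB_k^* .
\end{equation}

We write $\srad$ for the spectral radius, and $\sabs$ and $\smin$ for the
largest and the smallest real part of an eigenvalue. The symbol $|\cdot|$ is the
Euclidean norm or the induced matrix norm, $\|\cdot\|_p$ is the Schatten norm,
and $E_{ij}$ are the matrix units. Inequalities between Hermitian matrices are
in the sense of quadratic forms. A \texttt{density matrix} is a matrix
$\sigma\ge0$ of trace one.

Put $N=A^*A+\sum_kB_k^*B_k$ and $M=A+A^*+\sum_kB_k^*B_k$. Lototsky \cite{L}
proved that
\begin{equation}\label{lot}
\smin(N)\le\srad(D_{A,B})\le\sabs(N),\qquad
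\smin(M)\le\sabs(C_{A,B})\le\sabs(M).
\end{equation}
His proof runs two copies of the system with the same noise. The bounds stay the
same if we run any number of copies and let them exchange energy without loss.
Indeed, let $A^{(n)}=I_n\otimes A$ and $B_k^{(n)}=I_n\otimes B_k$. For a unitary
$U$ and a skew-Hermitian $S$ of size $nd$, which we call \texttt{couplings}, put
\[
D(U)=D_{UA^{(n)},\,UB^{(n)}},\qquad C(S)=C_{A^{(n)}+S,\,B^{(n)}} .
\]
Then $N$ and $M$ are replaced by $I_n\otimes N$ and $I_n\otimes M$. It is
therefore natural to ask \emph{how much of each interval in \eqref{lot} is
filled by couplings}. In other words, we want to find the sets
$\cR=\bigcup_n\cR_n$ and $\cA=\bigcup_n\cA_n$, where
\[
\cR_n=\{\srad(D(U)):U^*U=I_{nd}\},\qquad
\cA_n=\{\sabs(C(S)):S=-S^*\in\bC^{nd\times nd}\}.
\]

For $X$ of size $nd$, we define $\cD(X)$ and $\cC(X)$ by \eqref{maps} with
$A^{(n)},B_k^{(n)}$ in place of $A,B_k$. Both maps act separately on each
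$d$-by-$d$ block, and so they respect direct sums. The matrices $D(U)$ and
$C(S)$ represent the maps $X\mapsto U\cD(X)U^*$ and $X\mapsto\cC(X)+SX-XS$.

For a vector $x$ with $r$ non-negative entries, let
$\mu_p(x)=(r^{-1}\sum_ix_i^p)^{1/p}$ be the power mean. For $p=-\infty,0,\infty$
it is the minimum, the geometric mean and the maximum, and it is zero if $p\le0$
and some $x_i=0$. It is continuous in $p\in[-\infty,\infty]$, and continuous and
non-decreasing in $x$. For a matrix $X\ge0$, let $\mu_p(X)$ be the power mean of
the eigenvalues. For $X>0$, define
\[
\delta_p(X)=\frac{\mu_p(\cD(X))}{\mu_p(X)},\qquad
\gamma_p(X)=\frac{\tr\big(X^{p-1}\cC(X)\big)}{\tr X^p},
\]
with $\gamma_{\pm\infty}(X)$ defined as limits. Finally, set
\begin{align*}
\delta_p^+&=\sup\delta_p(X),&\gamma_p^+&=\sup\gamma_p(X)
&&(1\le p\le\infty;\ X>0\text{ of size }d),\\
\delta_p^-&=\inf\delta_p(X),&\gamma_p^-&=\inf\gamma_p(X)
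&&(-\infty\le p\le1;\ X>0\text{ of any size }nd).
\end{align*}
By \cite{W}, $\delta^+_p$ is the Schatten $p\to p$ norm of $\cD$ on
$d$-by-$d$ matrices. Our main result is the following.

\begin{theorem}\label{main}
For arbitrary $A,B_1,\ldots,B_m\in\bC^{d\times d}$, define
\begin{align*}
\rho_-&=\max_{-\infty\le p\le1}\delta_p^-,&\rho_+&=\min_{1\le p\le\infty}\delta_p^+,\\
\alpha_-&=\max_{-\infty\le p\le1}\gamma_p^-,&\alpha_+&=\min_{1\le p\le\infty}\gamma_p^+ .
\end{align*}
Then
\[
(\rho_-,\rho_+)\subseteq\cR\subseteq[\rho_-,\rho_+],\qquad
(\alpha_-,\alpha_+)\subseteq\cA\subseteq[\alpha_-,\alpha_+].
\]
\end{theorem}

The extrema in $p$ are attained, since a supremum of continuous functions is
lower semicontinuous and an infimum is upper semicontinuous.

Couplings can also depend on time; see \eqref{DT} and \eqref{CT} below. Call a
coupling \texttt{stabilizing} if the second moment of every solution decays
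exponentially. Theorem \ref{main} and Propositions \ref{D-bound} and
\ref{C-bound} give the following criterion.

\begin{corollary}
Some number of copies admits a constant stabilizing coupling if and only if
$\rho_-<1$ in discrete time, or $\alpha_-<0$ in continuous time. Otherwise no
non-random time-dependent coupling of any number of copies is stabilizing. If
$\rho_+<1$ (respectively $\alpha_+<0$), then all such couplings are stabilizing.
If $\rho_+>1$ (respectively $\alpha_+>0$), then some constant coupling produces
exponential growth.
\end{corollary}

Each exponent $p$ gives a bound for a simple reason. The point of Theorem
\ref{main} is that \emph{there are no other bounds} valid for all couplings. The
exponent $p=1$ gives \eqref{lot}, and $p=\pm\infty$ gives \eqref{lot} for the
adjoint matrices. For $p=0$, the infimum of $\delta_0(X)^d$ over matrices of
size $d$ is the capacity of Gurvits \cite{G}. The upper endpoints involve only
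matrices of size $d$, although no finite number of copies need attain $\rho_+$.
The lower endpoints cannot always be computed from matrices of size $d$: an
example in continuous time shows this.

The closest earlier result known to us concerns one copy without noise. Crauel,
Damm and Ilchmann \cite{CDI} proved that a real matrix can be stabilized by
adding a skew-symmetric one exactly when its trace is negative. Without noise,
$\gamma_0(X)=\tr M/d$ for all $X$, so their obstruction is the exponent $p=0$.
Damm and Fa{\ss}bender \cite{DF} treat Hamiltonian rotations and stabilization
by a noise that is designed, whereas our noise is given. For trace-preserving
$\cC$, the use of a skew-Hermitian term to reduce the dynamics to eigenvalues is
known in quantum control \cite{RBR,MEDS}, and we borrow it in Section
\ref{secCT}. Power means and P\'olya's theorem are familiar tools in catalytic
majorization \cite{AN,T}, where one compares a single pair of vectors. Here
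different exponents require different test matrices, which must be assembled
into one.

The proof uses two lemmas. The first is a known averaging argument. For
$\delta_p^+$ the result is due to \cite{DJKR}; see \cite[Lemma 11.28]{KLW} for
the proof by averaging, and \cite{LX} for its use with exponents in $[1/2,1)$.

\begin{lemma}\label{size}
If $1\le p\le\infty$, then $\delta_p(X)\le\delta_p^+$ and
$\gamma_p(X)\le\gamma_p^+$ for $X>0$ of every size $nd$. If
$p\in[-\infty,-1]\cup[1/2,1]$, then matrices of size $d$ suffice to compute
$\delta_p^-$ and $\gamma_p^-$. Moreover,
\begin{align*}
\delta_1^-&=\smin(N),&\delta_1^+&=\sabs(N),&
\delta^-_{-\infty}&=\smin(\cD(I)),&\delta^+_\infty&=\sabs(\cD(I)),\\
\gamma_1^-&=\smin(M),&\gamma_1^+&=\sabs(M),&
\gamma^-_{-\infty}&=\smin(\cC(I)),&\gamma^+_\infty&=\sabs(\cC(I)).
\end{align*}
\end{lemma}

\begin{proof}
For $p=1$, use $\tr\cD(X)=\tr((I_n\otimes N)X)$ and
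$\tr\cC(X)=\tr((I_n\otimes M)X)$. For $\delta_{\pm\infty}$, use
$\smin(X)\cD(I)\le\cD(X)\le\sabs(X)\cD(I)$, with equality at $X=I$.

For $\gamma_{\pm\infty}$, scale $X$ so that its largest (respectively smallest)
eigenvalue is $1$, and let $E$ be the corresponding spectral projection. Then
\[
\gamma_{\pm\infty}(X)\tr E=\tr E\cC(X)
=\tr E\cC(I)+\sum_k\tr\big(EB_k^{(n)}(X-I)B_k^{(n)*}\big).
\]
The last sum is non-positive (respectively non-negative), which gives the
bounds. They are approached by $X=I_d\pm\varepsilon vv^*$, where $v$ is an
extreme eigenvector of $\cC(I)$.

For the remaining $p$, put $\theta=1/p$ and $\sigma=X^p/\tr X^p$. For
$K\in\bC^{d\times d}$ and positive definite density matrices $\sigma,\tau$, let
\[
F_K(\sigma,\tau)=\tr\big(\tau^{1-\theta}(I_n\otimes K)\sigma^\theta(I_n\otimes K)^*\big).
\]
Then
\begin{equation}\label{gammaF}
\gamma_p(X)=\tr\big(\sigma(A^{(n)}+A^{(n)*})\big)+\sum_kF_{B_k}(\sigma,\sigma).
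\end{equation}
By H\"older's inequality and its reverse, $\delta_p(X)$ is the supremum (if
$p>1$) or the infimum (if $p<1$) over $\tau$ of
$F_A(\sigma,\tau)+\sum_kF_{B_k}(\sigma,\tau)$.

The function $F_K$ is jointly concave for $0\le\theta\le1$ \cite{Lieb}, and
jointly convex for $\theta\in[-1,0]\cup[1,2]$ \cite{Ando}. It is unchanged when
both arguments are conjugated by $W\otimes I_d$ with $W$ unitary. Averaging over
$W$ sends $\sigma$ to $n^{-1}I_n\otimes\sigma'$, where $\sigma'$ is the sum of
the diagonal blocks of $\sigma$, and likewise for $\tau$. Hence
$F_K(\sigma,\tau)\le F_K(\sigma',\tau')$ in the concave case, and the opposite
inequality holds in the convex case. The first term in \eqref{gammaF} depends
only on $\sigma'$. So $X$ can be replaced by the $d$-by-$d$ matrix
$(\sigma')^\theta$.
\end{proof}

The second lemma is a one-variable local-to-global principle of the kind studied
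in \cite{EMT}. We say that a real Laurent polynomial is positive at $0$ (at
$\infty$) if its lowest (highest) non-zero coefficient is positive.

\begin{lemma}\label{glue}
Let $\mathcal F$ be a set of real Laurent polynomials such that, at every
$z\in[0,\infty]$, some member of $\mathcal F$ is positive. Then there is a
finite non-empty list of $f_j\in\mathcal F$ and $k_j\in\mathbb Z$, with
repetitions allowed, such that $\sum_jz^{k_j}f_j(z)$ has non-negative
coefficients.
\end{lemma}

\begin{proof}
Discard the zero polynomial. After multiplying by monomials, we can assume that
each $f\in\mathcal F$ is a polynomial with $f(0)\ne0$. Let
$\hat f(t)=(1-t)^{\deg f}f(t/(1-t))$, so that $\hat f(1)$ is the leading
coefficient of $f$. At every $t\in[0,1]$ some $\hat f$ is positive. By
compactness, finitely many members satisfy
$\sum_j\max(\hat f_j,0)\,\hat f_j>0$ on $[0,1]$.

By Bernstein's approximation theorem, for large $L$ this inequality survives
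when each $\max(\hat f_j,0)$ is replaced by a polynomial
$\sum_ig_{ji}t^i(1-t)^{L-\deg f_j-i}$ with rational $g_{ji}\ge0$. Substituting
$t=z/(1+z)$ shows that $G(z)=\sum_{j,i}g_{ji}z^if_j(z)$ is positive on
$[0,\infty)$. By P\'olya's theorem \cite[Theorem 56]{HLP}, $(1+z)^KG(z)$ has
non-negative coefficients for some $K$. It remains to clear the denominators of
the $g_{ji}$.
\end{proof}

Sections \ref{secDT} and \ref{secCT} prove the discrete-time and continuous-time
halves of Theorem \ref{main}. Section \ref{secEx} decides when the first upper
bound in \eqref{lot} equals $\rho_+$ and gives the examples mentioned above.

\section{Rotated Discrete-Time Stochastic Kronecker Sum}
\label{secDT}

Let $U_t$ be non-random unitary matrices of size $nd$, and let $\xi_{t,k}$ be
independent real random variables with mean zero and variance one. Consider
\begin{equation}\label{DT}
x(t+1)=U_t\Big(A^{(n)}x(t)+\sum_kB_k^{(n)}x(t)\xi_{t+1,k}\Big),
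\qquad t=0,1,\ldots,
\end{equation}
where $x(0)$ is independent of the noise and $\bE x(0)x^*(0)=I$. The matrix
$V(t)=\bE x(t)x^*(t)$ satisfies $V(t+1)=U_t\cD(V(t))U_t^*$.

Suppose that $U_t=U$ is constant. The map $X\mapsto U\cD(X)U^*$ preserves order,
and every Hermitian $X$ lies between $-|X|I$ and $|X|I$. Therefore
$\srad(D(U))=\lim_t|V(t)|^{1/t}$. Iterating the map also shows that, for
$\lambda>0$,
\begin{equation}\label{D-test}
\begin{aligned}
U\cD(Z)U^*\le\lambda Z,\ Z>0\quad&\Longrightarrow\quad\srad(D(U))\le\lambda,\\
U\cD(Z)U^*\ge\lambda Z,\ 0\neq Z\ge0\quad&\Longrightarrow\quad\srad(D(U))\ge\lambda.
\end{aligned}
\end{equation}

\begin{proposition}\label{D-bound}
For every sequence $U_t$ and all $t\ge1$, we have
$\rho_-^t\le|V(t)|\le nd\,\rho_+^t$.
\end{proposition}

\begin{proof}
Unitary conjugation does not change $\mu_p$. By Lemma \ref{size} and the
continuity of $\mu_p$ on non-negative matrices, $\mu_p(V(t))\ge(\delta_p^-)^t$
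for $p\le1$ and $\mu_p(V(t))\le(\delta_p^+)^t$ for $p\ge1$. Now use
$\mu_p(V)\le|V|$ in the first case and $|V|\le nd\,\mu_p(V)$ in the second.
\end{proof}

To construct couplings, we convert inequalities between means into inequalities
between individual eigenvalues. Write $x^\downarrow$ for the non-increasing
rearrangement of a vector $x$.

\begin{proposition}\label{lists}
Let $\mathcal P$ be a set of pairs $(x,y)$ of vectors with positive entries,
the two vectors in a pair having equal length. Assume that for every
$p\in[-\infty,\infty]$ some pair satisfies $\mu_p(x)>\mu_p(y)$. Then there is a
finite non-empty list of pairs $(x^j,y^j)\in\mathcal P$ and numbers $s_j>0$ such
that the concatenations $x=(s_jx^j)_j$ and $y=(s_jy^j)_j$ satisfy
$x^\downarrow\ge y^\downarrow$ entrywise.
\end{proposition}

\begin{proof}
By compactness of $[-\infty,\infty]$, there are finitely many pairs and a number
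$q>1$ such that, for each $p$, one of these pairs has $\mu_p(x)>q^2\mu_p(y)$.
Round the entries of each $x$ down, and the entries of each $y$ up, to integer
powers of $q$. The hypothesis holds for the rounded pairs, and the conclusion
for them implies the conclusion for the original ones. So we can assume that
$x_i=q^{a_i}$ and $y_i=q^{b_i}$ with integer exponents.

To such a pair attach the Laurent polynomial
\[
f(z)=\sum_i\frac{z^{a_i}-z^{b_i}}{z-1}
=\sum_{k\in\mathbb Z}\big(\#\{i:a_i>k\}-\#\{i:b_i>k\}\big)z^k .
\]
If $\mu_p(x)>\mu_p(y)$, then $f$ is positive at $z=q^p$. For finite $p\ne0$ this
follows from the first formula. For $p=0$ it follows from
$f(1)=\sum_i(a_i-b_i)$. For $p=\infty$ and $p=-\infty$ it follows from the second
formula, since then $\max a_i>\max b_i$ and $\min a_i>\min b_i$, respectively.

Multiplying a pair by $q^k$ multiplies $f$ by $z^k$, and concatenating pairs adds
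their polynomials. Lemma \ref{glue} thus yields a concatenation whose polynomial
has non-negative coefficients. By the second formula, this means
$x^\downarrow\ge y^\downarrow$.
\end{proof}

\begin{theorem}\label{D-th}
The set $\cR$ is an interval with $\inf\cR=\rho_-$ and $\sup\cR=\rho_+$.
\end{theorem}

\begin{proof}
Each $\cR_n$ is a continuous image of the connected unitary group, and it
contains $\srad(D_{A,B})$, the value at $U=I$. So $\cR$ is an interval. By
Proposition \ref{D-bound}, it lies in $[\rho_-,\rho_+]$.

\emph{The lower endpoint.} Fix $\lambda>\rho_-$. We claim that for every
$p\in[-\infty,\infty]$ there is $X>0$ with $\delta_p(X)<\lambda$. For $p\le1$
this is the definition of $\rho_-$. For $p>1$, take a unit vector $u$ with
$Nu=\smin(N)u$. As $\varepsilon\downarrow0$,
\[
\delta_p(uu^*+\varepsilon I)\to\|\cD(uu^*)\|_p\le\tr\cD(uu^*)
=\smin(N)\le\rho_-,
\]
which proves the claim.

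Let $x$ be the list of eigenvalues of such an $X$, and let $y$ be the list for
$\lambda^{-1}\cD(X)+\eta I$. For small $\eta>0$ we have $\mu_p(x)>\mu_p(y)$.
Proposition \ref{lists} gives a matrix $Z=\bigoplus_js_jX_j>0$ such that, for
every $i$, the $i$-th largest eigenvalue of $\cD(Z)$ is at most $\lambda$ times
that of $Z$. Let $U$ carry an ordered eigenbasis of $\cD(Z)$ to an ordered
eigenbasis of $Z$. Then $U\cD(Z)U^*\le\lambda Z$, and $\srad(D(U))\le\lambda$ by
\eqref{D-test}.

\emph{The upper endpoint.} We can assume $\rho_+>0$. Let
$\beta=\sabs(N)\ge\rho_+$, and take a unit vector $u$ with $Nu=\beta u$. If
$\cD(uu^*)$ has rank one, then it equals $\beta vv^*$ with $|v|=1$. Any unitary
$U$ with $Uv=u$ then gives $\srad(D(U))\ge\beta$, and we are done. So assume that
$\rank\cD(uu^*)\ge2$, and fix $0<\lambda<\rho_+$.

Suppose that $0\ne X\ge0$ and $\rank\cD(X)\ge\rank X$. Let $y$ be the list of
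non-zero eigenvalues of $\lambda^{-1}\cD(X)$. Let $x$ be the list of non-zero
eigenvalues of $X$, extended to the length of $y$ by entries equal to $\eta>0$.
For each $p$, one of these pairs satisfies $\mu_p(y)>\mu_p(x)$ when $\eta$ is
small:
\begin{itemize}
\item If $p\le0$, take $X=uu^*$. Then $x$ has an entry $\eta$, so
$\mu_p(x)\to0$, while $y$ does not depend on $\eta$.
\item If $0<p\le1$, take $X=uu^*$. Then $\sum_ix_i^p\to1$, while
$\sum_iy_i^p\ge(\sum_iy_i)^p=(\beta/\lambda)^p>1$.
\item If $1<p\le\infty$, choose $X_0>0$ of size $d$ with
$\delta_p(X_0)>\lambda$, and take $X=X_0\oplus(I_d\otimes\eta uu^*)$. Then
$\rank X=2d\le\rank\cD(X)$, and $\mu_p(y)/\mu_p(x)\to\delta_p(X_0)/\lambda>1$.
\end{itemize}
Apply Proposition \ref{lists} to the pairs $(y,x)$. Replacing the added entries
by zeros only decreases $x^\downarrow$. We obtain a non-zero
$Z=\bigoplus_js_jX_j\ge0$ such that the ordered eigenvalues of $\cD(Z)$ dominate
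those of $\lambda Z$. Aligning the eigenbases gives $U\cD(Z)U^*\ge\lambda Z$, and
$\srad(D(U))\ge\lambda$ by \eqref{D-test}.
\end{proof}

\section{Rotated Continuous-Time Stochastic Kronecker Sum}
\label{secCT}

Let $S(t)$ be a non-random continuous function whose values are skew-Hermitian
matrices of size $nd$, and let $w_k$ be independent standard Brownian motions.
Consider the It\^o equation
\begin{equation}\label{CT}
dx(t)=\big(A^{(n)}+S(t)\big)x(t)\,dt+\sum_kB_k^{(n)}x(t)\,dw_k(t),
\end{equation}
with $x(0)$ as in Section \ref{secDT}. The matrix $V(t)=\bE x(t)x^*(t)$ solves
\[
\dot V=\cC(V)+SV-VS,\qquad V(0)=I.
\]
It is positive definite, because variation of constants gives
$V(t)\ge\Psi(t)\Psi^*(t)$, where $\Psi$ is the fundamental matrix of
$A^{(n)}+S(t)$.

For constant $S$, the map $\mathcal L(X)=\cC(X)+SX-XS$ generates an
order-preserving semigroup, so $\sabs(C(S))=\lim_tt^{-1}\ln|V(t)|$.
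Differentiating $e^{-\lambda t}e^{t\mathcal L}Z$ shows that, for $Z>0$,
\begin{equation}\label{C-test}
\mathcal L(Z)\le\lambda Z\ \Longrightarrow\ \sabs(C(S))\le\lambda,\qquad
\mathcal L(Z)\ge\lambda Z\ \Longrightarrow\ \sabs(C(S))\ge\lambda .
\end{equation}

We will also use the spectral decomposition $X=\sum_ssE_s$ over the distinct
eigenvalues $s$ of $X>0$. It presents $\gamma_p(X)$ as a weighted average:
\begin{equation}\label{avg}
\gamma_p(X)=\sum_s\frac{s^p\tr E_s}{\tr X^p}\,c_s,\qquad
c_s=\frac{\tr E_s\cC(X)}{s\tr E_s}.
\end{equation}
As $p\to\infty$ or $p\to-\infty$, the weight concentrates on the largest or the
smallest eigenvalue. If the projections are fixed and the eigenvalues stay
distinct, then $\gamma_p(X)$ is jointly continuous in the eigenvalues and in
$p\in[-\infty,\infty]$.

\begin{proposition}\label{C-bound}
For every function $S(\cdot)$ as above and all $t\ge0$, we have
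$e^{\alpha_-t}\le|V(t)|\le nd\,e^{\alpha_+t}$.
\end{proposition}

\begin{proof}
Since $\tr(V^{p-1}(SV-VS))=0$, for finite $p$ we have
\[
\ln\mu_p(V(t))=\int_0^t\gamma_p(V(r))\,dr .
\]
By \eqref{avg} and dominated convergence, this also holds for $p=\pm\infty$. The
integrand is at least $\gamma_p^-$ if $p\le1$, and at most $\gamma_p^+$ if
$p\ge1$, by Lemma \ref{size}. Conclude as in Proposition \ref{D-bound}.
\end{proof}

\begin{proposition}\label{C-glue}
Let $\lambda\in\mathbb R$. If for every $p\in[-\infty,\infty]$ there is $X>0$, of
some size $nd$, with $\gamma_p(X)>\lambda$, then $\sup\cA\ge\lambda$. If for every
such $p$ there is $X>0$ with $\gamma_p(X)<\lambda$, then $\inf\cA\le\lambda$.
\end{proposition}

\begin{proof}
We prove the first statement; the second is proved in the same way, with the
signs reversed. By compactness, there are finitely many matrices $X_j$ with
$\max_j\gamma_p(X_j)>\lambda$ for all $p$. Take $q>1$ close to $1$, and move each
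eigenvalue of each $X_j$ to a nearest integer power of $q$, keeping the
projections. By the joint continuity noted above, the inequality still holds for
all $p$.

To a matrix $X>0$ whose eigenvalues are integer powers of $q$, attach
\[
f_X(z)=\sum_{a}q^{-a}\,\tr\big(E_{q^a}(\cC(X)-\lambda X)\big)\,z^a .
\]
For finite $p$ we have $f_X(q^p)=(\gamma_p(X)-\lambda)\tr X^p$. Together with
\eqref{avg}, this shows that $f_X$ is positive at $z=q^p$ whenever
$\gamma_p(X)>\lambda$, including $p=\pm\infty$. Moreover, $f_{qX}=zf_X$ and
$f_{X\oplus Y}=f_X+f_Y$. Lemma \ref{glue} therefore gives a direct sum $Z>0$ of
multiples of the $X_j$ such that
\[
\tr\big(E(\cC(Z)-\lambda Z)\big)\ge0
\quad\text{for every spectral projection $E$ of $Z$.}
\]

Every Hermitian matrix has a constant diagonal in some orthonormal basis: take
the discrete Fourier transform of an eigenbasis. Apply this to the compression
of $\cC(Z)-\lambda Z$ to each eigenspace of $Z$. We obtain an orthonormal basis
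in which $Z$ is diagonal and $\cC(Z)-\lambda Z$ has non-negative diagonal
entries.

Fix $\varepsilon>0$. In this basis, choose $Y=\diag(y_i)>0$ with distinct
entries, so close to $Z$ that $\cC(Y)-(\lambda-\varepsilon)Y$ has positive
diagonal entries. Define
\[
S_{ii}=0,\qquad S_{ij}=\frac{\cC(Y)_{ij}}{y_i-y_j}\quad(i\ne j).
\]
The matrix $S$ is skew-Hermitian, and $\cC(Y)+SY-YS$ is the diagonal part of
$\cC(Y)$. By \eqref{C-test}, $\sabs(C(S))\ge\lambda-\varepsilon$.
\end{proof}

\begin{theorem}\label{C-th}
The set $\cA$ is an interval with $\inf\cA=\alpha_-$ and $\sup\cA=\alpha_+$.
\end{theorem}

\begin{proof}
Each $\cA_n$ is connected and contains $\sabs(C_{A,B})$, so $\cA$ is an interval.
By Proposition \ref{C-bound}, it lies in $[\alpha_-,\alpha_+]$.

For a unit vector $u\in\bC^d$, put $P=uu^*$, $Q=I-P$ and
$X_\varepsilon=P+\varepsilon Q$. For finite $p$,
\begin{equation}\label{two}
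\gamma_p(X_\varepsilon)=
\frac{\tr P\cC(X_\varepsilon)+\varepsilon^{p-1}\tr Q\cC(X_\varepsilon)}
{\tr P+\varepsilon^p\tr Q}.
\end{equation}
As $\varepsilon\downarrow0$, the two traces in the numerator tend to $u^*Mu-b$
and $b$, where $b=\tr Q\cC(P)=\sum_k|QB_ku|^2\ge0$.

\emph{The lower endpoint.} Fix $\lambda>\alpha_-$. For $p\le1$, some $X$ has
$\gamma_p(X)<\lambda$ by definition. For $1<p\le\infty$, choose $u$ with
$Mu=\smin(M)u$. Then $\gamma_p(X_\varepsilon)\to\smin(M)-b\le\alpha_-$.
Proposition \ref{C-glue} gives $\inf\cA\le\lambda$.

\emph{The upper endpoint.} Choose $u$ with $Mu=\sabs(M)u$. If $b=0$, put $v=QAu$
and $S=uv^*-vu^*$. Then $u$ is an eigenvector of $A+S$ and of every $B_k$. Hence
$\cC(P)+SP-PS=\sabs(M)P$, and $\sabs(C(S))\ge\sabs(M)\ge\alpha_+$.

If $b>0$, then \eqref{two} and \eqref{avg} show that
$\gamma_p(X_\varepsilon)\to+\infty$ for every $p\in[-\infty,1)$. For $p\ge1$ and
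$\lambda<\alpha_+$, some $X$ has $\gamma_p(X)>\lambda$ by definition. Proposition
\ref{C-glue} gives $\sup\cA\ge\lambda$ for every $\lambda<\alpha_+$.
\end{proof}

\section{Examples and Further Discussions}
\label{secEx}

We first decide when the upper bound $\sabs(N)$ cannot be improved for all
couplings at once. Let $H(\sigma)=-\tr\sigma\ln\sigma$ be the entropy of a
density matrix.

\begin{proposition}
Let $\beta=\sabs(N)>0$. Then $\rho_+=\beta$ if and only if some $d$-by-$d$
density matrix $\sigma$ satisfies $N\sigma=\beta\sigma$ and
$H(\cD(\sigma)/\beta)\le H(\sigma)$.
\end{proposition}

\begin{proof}
For density matrices $\sigma,\tau$ of size $d$ and $0<\theta<1$, put
$g(\theta)=\tr(\tau^{1-\theta}\cD(\sigma^\theta))$. This is a non-negative
combination of the functions $t^{1-\theta}s^\theta$, where $s$ and $t$ are
non-zero eigenvalues of $\sigma$ and $\tau$. It therefore extends to a smooth
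convex function of $\theta\in\mathbb R$. For $0<\theta<1$ it is continuous and
concave in $(\sigma,\tau)$, with maximum $\delta^+_{1/\theta}$. Also,
$\delta_p^+$ is continuous on $[1,\infty]$, because so are the Schatten norms,
uniformly on the unit sphere. By the minimax theorem \cite{Sion},
\[
\rho_+=\max_{\sigma,\tau}\ \inf_{0<\theta<1}g(\theta).
\]

Let $\Pi$ be the projection onto the range of $\tau$. Then
$g(1)=\tr(\Pi\cD(\sigma))\le\tr(N\sigma)\le\beta$. By convexity, $\rho_+=\beta$
exactly when some pair has $g(1)=\beta$ and $g'(1)\le0$. The first condition says
that $N\sigma=\beta\sigma$ and $\Pi\cD(\sigma)=\cD(\sigma)$. Under this condition,
\[
g'(1)=-\beta H(\sigma)-\tr(\cD(\sigma)\ln\tau).
\]
Since relative entropy is non-negative, the minimum over $\tau$ is attained at
$\tau=\cD(\sigma)/\beta$. It equals $\beta\big(H(\cD(\sigma)/\beta)-H(\sigma)\big)$.
\end{proof}

In particular, if $\beta$ is a simple eigenvalue of $N$ with eigenvector $u$,
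then $\rho_+<\beta$ unless $Au,B_1u,\ldots,B_mu$ are collinear.

\medskip
\noindent\textbf{Simple bounds, and the example of \cite{L}.}
For $s,t>0$ and $0\le\theta\le1$ we have
$t^{1-\theta}s^\theta\le(1-\theta)t+\theta s$, and the inequality is reversed for
all other real $\theta$. Expanding in an eigenbasis of $\sigma$ gives
\begin{equation}\label{amgm}
F_K(\sigma,\sigma)\le
\tr\Big(\sigma\big(I_n\otimes(\theta K^*K+(1-\theta)KK^*)\big)\Big),
\qquad0\le\theta\le1,
\end{equation}
again reversed for the other $\theta$. Put $M_\theta=\theta M+(1-\theta)\cC(I)$.
Then \eqref{gammaF}, Lemma \ref{size} for $\theta=0$, and the identity
$\gamma_p(I)=\tr M/d$ give
\begin{equation}\label{simple}
\sup_{\theta\notin(0,1)}\smin(M_\theta)\le\alpha_-\le\frac{\tr M}{d}\le\alpha_+
\le\min_{0\le\theta\le1}\sabs(M_\theta).
\end{equation}

The example in \cite[Section 4]{L} is $A=\diag(a,b)$ and $B=sE_{21}$, with real
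$a,b$ and $s\ne0$. Here $\sabs(C_{A,B})=2\max(a,b)$ and
\[
M_\theta=\diag\big(2a+\theta s^2,\ 2b+(1-\theta)s^2\big).
\]
This matrix is scalar at $\theta_0=1/2+(b-a)/s^2$. Apply \eqref{simple} at
$\theta_0$, and also at $\theta=1$ if $b\ge a$, or at $\theta=0$ if $b<a$. The
result is
\[
\{\alpha_-,\alpha_+\}=\big\{2\max(a,b),\ a+b+s^2/2\big\}.
\]
Thus the noise, which has no effect on $\sabs(C_{A,B})$, does affect the coupled
systems. The exponent $p=1/\theta_0$ that produces the second endpoint can be
any non-zero real number.

\medskip
\noindent\textbf{The number of copies matters.}
Let $P,Q\ge0$ be diagonal, let $A=0$, and take the noise matrices
$(Q_{ii}P_{jj})^{1/2}E_{ij}$. Then $\cD(X)=\tr(PX)Q$ in size $d$, so that
\[
\cR_1=\{\tr(PUQU^*):U^*U=I_d\},\qquad
\rho_+=\min_{1/p+1/p'=1}\|P\|_{p'}\|Q\|_p .
\]

For $P=Q=\diag(1,1,0)$ we get $\cR_1=[1,2]$, so no constant rotation stabilizes
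one copy. For two copies with bases $e_i$ and $e_i'$, let $U$ send
$(e_1,e_2,e_1',e_2',e_3,e_3')$ to $(e_1',e_2',e_3,e_3',e_1,e_2)$. Then $V(3)=0$,
and so $0\in\cR_2$.

For $P=\diag(2,1,1)$ and $Q=\diag(1,1,0)$ we get $\cR_1=[2,3]$ and
$\sabs(N)=4$, while
\[
\rho_+=\min_{1\le p'\le\infty}2\,(1+2^{p'-1})^{1/p'}\approx3.42 .
\]
The minimum is attained at some $1<p<\infty$, because the values at
$p'=1,2,\infty$ are $4,\sqrt{12},4$. We claim that $\rho_+\notin\cR$. Otherwise,
the Perron--Frobenius theorem for positive maps \cite{EH} gives $U$ and
$0\ne X\ge0$ with $U\cD(X)U^*=\rho_+X$. Here $\cD(X)=W\otimes Q$, where
$W_{ij}=\tr(PX_{ij})$ and $X_{ij}$ are the blocks of $X$. Hence
$\rank X=2\rank W>0$ and $\|W\|_p=\|P\|_{p'}\|X\|_p$. The last identity means
equality in H\"older's inequality
\[
\|W\|_p^p=\tr\big((W^{p-1}\otimes P)X\big)\le\|W\|_p^{p-1}\|P\|_{p'}\|X\|_p .
\]
So $X^p$ is proportional to $W^p\otimes P^{p'}$, and $\rank X=3\rank W$. This is
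a contradiction.

\medskip
\noindent\textbf{Size $d$ does not suffice for $\alpha_-$.}
Let $d=5$ and $\theta\ge1$, and take
\begin{gather*}
2A=-30(E_{12}+E_{21})-15\theta E_{44}+15(\theta-1)E_{55},\\
B_1=E_{12}+E_{23},\qquad B_2=\sqrt{15}\,E_{54}.
\end{gather*}
We show that $\alpha_-\le-3$, although for large $\theta$ every $X>0$ of size $5$
satisfies $\gamma_{1/\theta}(X)\ge-1$.

For $p<0$, the matrices $\diag(1,1,1,\varepsilon,1)$ give
$\gamma_p^-\le-15\theta$ as $\varepsilon\downarrow0$. For $p=0$, the matrices
$\diag(1,\varepsilon,\varepsilon^2,\varepsilon,1)$ give $\gamma_0^-\le-3$. For
$0<p\le1$, let $f_1,f_2$ be the standard basis of $\bC^2$, and let $P$ be the
projection onto the span of the orthogonal vectors
\[
f_1\otimes e_1,\qquad f_1\otimes e_2+f_2\otimes e_1,\qquad
2f_1\otimes e_3+(2f_2-f_1)\otimes e_2+f_2\otimes e_1 .
\]
This span is invariant under $B_1^{(2)}$ and $B_2^{(2)}$, so $\tr Q\cC(P)=0$ for
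$Q=I-P$. Formula \eqref{two} holds for any projection $P$, and it gives
\[
\gamma_p^-\le\tfrac13\tr\big(P(I_2\otimes M)\big)=\tfrac13(-12+1.4)<-3 .
\]
Hence $\alpha_-\le-3$.

Now let $X$ have size $5$, let $p=1/\theta$, and let $\sigma=X^p/\tr X^p$ have
eigenvalues $s_i$ and orthonormal eigenvectors $v_i$. Formula \eqref{gammaF} and
the reverse of \eqref{amgm} for $K=B_2$ give
\[
\gamma_p(X)\ge-60\,\Re\sigma_{12}
+\sum_{i,j}|v_i^*B_1v_j|^2\,s_j\,(s_j/s_i)^{\theta-1}.
\]
Suppose that $\gamma_p(X)<-1$ for some $X=X(\theta)$ along a sequence
$\theta\to\infty$. Then $\Re\sigma_{12}>1/60$, and the double sum is at most
$60$. Pass to a subsequence along which all $s_i$ and $v_i$ converge. In the
limit, $v_i^*B_1v_j=0$ whenever $s_j>s_i$. So for every $t>0$ the span of
$\{v_j:s_j>t\}$ is invariant under $B_1$. An invariant subspace of $B_1$ either
contains $e_1$ or is orthogonal to $e_2$, and in both cases its projection has
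zero $(1,2)$ entry. The limit of $\sigma$ is the integral of these projections
over $t$, so its $(1,2)$ entry is zero. This is a contradiction.

\medskip
\noindent\textbf{Real and non-negative matrices.}
Suppose that $A$ and the $B_k$ are real. Separating real and imaginary parts
turns a complex coupling of $n$ copies into a real coupling of $2n$ copies, with
the same growth rate of $\bE|x(t)|^2$. So orthogonal and skew-symmetric couplings
already produce all of $\cR$ and $\cA$.

For an entrywise non-negative matrix $W$, take $A=0$ and the noise matrices
$W_{ij}^{1/2}E_{ij}$, so that $\cD(\diag x)=\diag(Wx)$. The proof of the upper
endpoint in Theorem \ref{D-th} can be carried out with diagonal matrices $X$, a
coordinate vector $u$, and permutation matrices $U$. It gives
\[
\sup_{n}\ \max_{\Pi\text{ a permutation matrix}}\srad\big(\Pi(I_n\otimes W)\big)
=\min_{1\le p\le\infty}\|W\|_{\ell^p\to\ell^p}.
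\]

Two questions remain open. We have not estimated how many copies are needed to
come within a given distance of an endpoint. We also do not know whether, for
every $-1<p<1/2$, the infima $\delta_p^-$ and $\gamma_p^-$ can be restricted to
matrices whose size is bounded in terms of $d$.

\begin{thebibliography}{99}

\bibitem{Ando} T.~Ando, \emph{Concavity of certain maps on positive definite
matrices and applications to Hadamard products}, Linear Algebra Appl.
\textbf{26} (1979), 203--241.

\bibitem{AN} G.~Aubrun and I.~Nechita, \emph{Catalytic majorization and
$\ell_p$ norms}, Comm. Math. Phys. \textbf{278} (2008), 133--144.

\bibitem{CDI} H.~Crauel, T.~Damm, and A.~Ilchmann, \emph{Stabilization of linear
systems by rotation}, J. Differential Equations \textbf{234} (2007), 412--438.

\bibitem{DF} T.~Damm and H.~Fa{\ss}bender, \emph{Simultaneous hollowisation,
joint numerical range, and stabilization by noise}, arXiv:1910.08813.

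\bibitem{DJKR} I.~Devetak, M.~Junge, C.~King, and M.~B. Ruskai,
\emph{Multiplicativity of completely bounded $p$-norms implies a new additivity
result}, Comm. Math. Phys. \textbf{266} (2006), 37--63.

\bibitem{EMT} M.~Einsiedler, R.~Mouat, and S.~Tuncel, \emph{When does a submodule
of $(\mathbb R[x_1,\ldots,x_k])^n$ contain a positive element?}, Monatsh. Math.
\textbf{140} (2003), 267--283.

\bibitem{EH} D.~E. Evans and R.~H{\o}egh-Krohn, \emph{Spectral properties of
positive maps on $C^*$-algebras}, J. London Math. Soc. (2) \textbf{17} (1978),
345--355.

\bibitem{G} L.~Gurvits, \emph{Classical complexity and quantum entanglement},
J. Comput. System Sci. \textbf{69} (2004), 448--484.

\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities},
2nd ed., Cambridge University Press, 1952.

\bibitem{KLW} S.~Khatri, L.~Lami, and M.~M. Wilde, \emph{Principles of quantum
communication theory: a modern approach}, arXiv:2011.04672.

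\bibitem{LX} K.~Li and Q.~Xu, \emph{Completely bounded quasi-norms, their
multiplicativity, and new additivity results of quantum channels},
arXiv:2603.16722.

\bibitem{Lieb} E.~H. Lieb, \emph{Convex trace functions and the
Wigner--Yanase--Dyson conjecture}, Adv. Math. \textbf{11} (1973), 267--288.

\bibitem{L} S.~V. Lototsky, \emph{Simple spectral bounds for sums of certain
Kronecker products}, arXiv preprint, April 2014.

\bibitem{MEDS} E.~Malvetti, F.~vom Ende, G.~Dirr, and T.~Schulte-Herbr\"uggen,
\emph{Reachability, coolability, and stabilizability of open Markovian quantum
systems with fast unitary control}, arXiv preprint, 2023.

\bibitem{RBR} P.~Rooney, A.~M. Bloch, and C.~Rangan, \emph{Flag-based control of
quantum purity for $n=2$ systems}, Phys. Rev. A \textbf{93} (2016), 063424.

\bibitem{Sion} M.~Sion, \emph{On general minimax theorems}, Pacific J. Math.
\textbf{8} (1958), 171--176.

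\bibitem{T} S.~Turgut, \emph{Catalytic transformations for bipartite pure
states}, J. Phys. A \textbf{40} (2007), 12185--12212.

\bibitem{W} J.~Watrous, \emph{Notes on super-operator norms induced by Schatten
norms}, arXiv:quant-ph/0411077.

\end{thebibliography}

\end{document}
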